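# Counting factors without stationarity: posterior consistency and optimal detection for a time-varying factor dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a high-dimensional Gaussian factor model in which the loading matrix, the noise variance and the factor dimensionality may change at every time point. One drifting factor can have the same average second moments as several fixed factors, so existing guarantees restrict the drift. We construct an estimator and a prior that, with high probability, do not overestimate the number of factors in a period, whatever the drift. Both find every factor that is approximately stable on some window of length $m$, provided that
$$m\zeta^2\gtrsim s\log(ep/s)+\mu^{-2}\log n .$$
Here $s$ is the sparsity, and $\zeta\le\mu\le1$ are the signal-to-noise ratios of the two weakest factors, truncated at one. None of these quantities needs to be known. A matching lower bound shows that the second term is the price of nonstationarity. For $\alpha$-Hölder loadings the optimal detection rate has exponent $2\alpha/(4\alpha+1)$, and it is attained without knowledge of $\alpha$.

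## 1 Introduction

This paper asks when the number of factors can be learned from data that are not identically distributed. We observe independent $p$-dimensional vectors
$$Y_t\sim N(0,\Sigma_t),\qquad \Sigma_t=B_tB_t^\top+\psi_tI,\qquad t\in[n],\tag{1.1}$$
where $B_t\in\mathbb R^{p\times q}$, $\psi_t>0$ and $q<p$. The *factor dimensionality* at time $t$ is $r_t=\operatorname{rank}(B_t)$. Each covariance matrix is observed only once.

The static model, in which $\Sigma_t$ does not depend on $t$, has been studied in depth. On the frequentist side, Cai, Ma and Wu (2015) showed that, for loadings with $s$ nonzero rows, the smallest detectable eigengap is of order $\sqrt{s\log(ep/s)/n}$. On the Bayesian side, Gao and Zhou (2015) and Ohn and Kim (2022) proved posterior consistency of the factor dimensionality. Ohn, Lin and Kim (2023) obtained it without orthogonality constraints and without knowledge of the sparsity or the noise variance. They ended by asking about posterior consistency when both the covariance matrix and the factor dimensionality vary over time.

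The main obstacle is that drift creates spurious factors. Suppose that a single loading vector moves between the two values
$$b_\pm=\sqrt\mu\,e_1\pm\sqrt\zeta\,e_2\tag{1.2}$$
and spends equal time at each. The average covariance matrix is then $\mu e_1e_1^\top+\zeta e_2e_2^\top+\psi I$, which is exactly that of a static two-factor model. This inflation is well known in econometrics (Breitung and Eickmeier, 2011).

The usual remedy is to limit the drift. Bates et al. (2013) bound its size, Su and Wang (2017) assume smooth loadings, and Jacod and Podolskij (2013) assume a semimartingale volatility. The closest work is that of Reiß and Winkelmann (2023), who test the maximal rank of a low-dimensional spot covariance matrix. They show that the bias of local averaging is quadratic in the drift when there is a spectral gap, and they derive optimal detection rates. Their null hypothesis includes a regularity assumption. A Bayesian model with a changing number of factors was proposed by McAlinn, Ročková and Saha (2018), but we know of no posterior consistency theorem for that number.

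We show that no assumption on the drift is needed to prevent overestimation, and we determine what this protection costs in power. There are three main results.

1. For *every* sequence of the form (1.1), the posterior factor dimensionality in each period lies between the number of detectable factors and the largest true dimensionality in that period (Theorem 1).
2. The detectability condition displayed in the abstract is necessary up to constants for $m\le n^{1-\gamma}$, for any fixed $\gamma>0$, and up to a logarithm for longer windows (Proposition 2). Unlike the static boundary, it depends on the second weakest factor.
3. For smooth loadings, the posterior attains the optimal detection rate adaptively in the smoothness (Theorem 3). This rate can be polynomially smaller than the error in estimating $\Sigma_t$.

The key observation is that the *squared* drift of a Gaussian covariance matrix can be estimated without bias from a single observation. Drift inflates the weakest eigenvalue only quadratically, so the inflation can be bounded from the data.

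Two limitations should be stated at the outset. The bound $q$ on the number of factors is fixed. Our estimator is explicit, but the prior is obtained from a variational principle, and we give no sampler for it.

Section 2 constructs the estimator and the prior. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. An *interval* is a set of consecutive elements of $[n]$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, and $\sigma_0(B)=\infty$. The standard basis vectors are $e_j$, and $\mathbb R^T$ is the subspace of vectors supported on $T\subset[p]$. We put $\chi^2(P,Q)=\int(dP/dQ-1)^2dQ$.

The set of all sequences $\theta=(B_t,\psi_t)_{t\in[n]}$ is $\Theta$, and $\Theta_k$ consists of those with $\max_tr_t\le k$. We fix an integer $\ell\ge0$ and set $D=q(\ell+1)$. Let $\mathcal P(s)$ be the set of $p\times q$ matrix polynomials in $t$ with degree at most $\ell$ and at most $s$ nonzero rows. Unless stated otherwise, constants and the meaning of "large $n$" depend only on $q$ and $\ell$.

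## 2 Proposed estimator and prior

### 2.1 A test function that corrects for drift

Let $G(x)=e\cos(\sqrt2x)-2\sqrt e\cos x+1$. Then $|G|\le8$, and the Gaussian characteristic function gives
$$\mathbb E\,G(X)=(1-e^{-z/2})^2\qquad\text{for }X\sim N(0,1+z).\tag{2.1}$$
Thus a bounded function of one observation measures the squared deviation of its variance from one. Deviations of opposite signs do not cancel over time. Related ideas appear in tests for neglected heterogeneity (Chesher, 1984) and in honest confidence sets (Li, 1989).

Take $k\in[q]$, $\mu\in(0,1]$ and a trial loading matrix $A\in\mathbb R^{p\times q}$. If $\sigma_k(A)=0$ or $\sigma_{k-1}^2(A)<\mu$, set $g_{k,A,\mu}=0$. Otherwise, let $v_1,\dots,v_k$ be leading left singular vectors of $A$, and let $v_{k+1}$ be a unit vector with $A^\top v_{k+1}=0$. All such choices are made measurably.

Put $\lambda_j=\|A^\top v_j\|^2$, so that $\lambda_{k+1}=0$. For $1\le i\le j\le k+1$, define
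$$\beta_j=\lambda_j\vee\mu,\qquad h_j=v_j/\sqrt{\beta_j},\qquad u_{ij}=h_i+h_j,\qquad \omega_{ij}=u_{ij}^\top(AA^\top+I)u_{ij}.$$
Then set
$$g_1(y)=\frac{1+\beta_k}{\beta_k}\left\{\cos\frac{v_{k+1}^\top y}{\sqrt{1+\beta_k}}-\cos\frac{v_k^\top y}{\sqrt{1+\beta_k}}\right\},\qquad
g_2(y)=\sum_{i\le j}\omega_{ij}^2\,G\!\left(\frac{u_{ij}^\top y}{\sqrt{\omega_{ij}}}\right),$$
$$g_{k,A,\mu}=\frac{\mu^2}{10^5(k+1)^4}\left\{g_1-140(k+1)^2g_2\right\}.\tag{2.2}$$
The term $g_1$ compares the variance in the $k$-th factor direction with that in a noise direction. The term $g_2$ bounds the part of this difference that drift could explain.

### 2.2 Estimator

Let $W$ be an interval with $|W|\ge2$. Let $W^-$ consist of its first $\lfloor|W|/2\rfloor$ elements, and let $W^+=W\setminus W^-$. Put $S=|W^-|^{-1}\sum_{t\in W^-}Y_tY_t^\top$. For each $s\in[p\wedge n]$, carry out two steps.

**Step 1: reduce the dimension.** Over all $T\subset[p]$ with $|T|=s$ and all subspaces $V\subset\mathbb R^T$ of dimension at most $D$, minimize
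$$R(T,V)=\max_{|T'|=s}\ \max\{u^\top Su:\ u\in\mathbb R^{T\cup T'}\cap V^\perp,\ \|u\|\le1\}.$$
The criterion is continuous on a compact set, so there is a measurable minimizer $(\hat T,\hat V)$. Let $\hat U\in\mathbb R^{p\times D}$ consist of an orthonormal basis of $\hat V$, padded with zero columns.

**Step 2: certify factors.** Let $\mathcal G=n^{-3}\mathbb Z\cap[-n^3,n^3]$. A *candidate* consists of numbers $\tilde\psi>0$ and $\tilde\mu\in(0,1]$ in $\mathcal G$, together with a $D\times q$ matrix polynomial $Q$ of degree at most $\ell$ with coefficients in $\mathcal G$. Put
$$x_t=(t-\min W)/|W|,\qquad A_t=\tilde\psi^{-1/2}\hat UQ(x_t).$$
We say that $k$ is *certified on $W$* if, for some $s$ and some candidate,
$$\sum_{t\in W^+}g_{k,A_t,\tilde\mu}\big(\tilde\psi^{-1/2}Y_t\big)>\sqrt{2K|W|\log n},\qquad K=7D^2+6q+25.\tag{2.3}$$

For an interval $I$, let $\hat r(I)$ be the largest $k\in[q]$ certified on some $W\subset I$, and let $\hat r(I)=0$ if there is none. It depends only on $Y_I=(Y_t)_{t\in I}$.

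### 2.3 Prior distribution

Fix any partition of $[n]$ into intervals, called *periods*, and let $I_t$ be the period containing $t$. The partition sets the time resolution at which the factor dimensionality is reported. It may consist of a single period. Under the prior, different periods are independent, so it suffices to describe one period $I$.

Let $f_\theta$ be the density of $Y_I$, and put $\varepsilon=n^{-6(q+1)}$. For $0\le a\le b\le q$, let
$$\Xi_{a,b}=\Big\{\theta=(B_t,\psi_t)_{t\in I}:\ \operatorname{rank}(B_t)=b\text{ for all }t\in I,\ \ \mathbb P_\theta(\hat r(I)<a)<2\varepsilon\Big\}.$$
Let $\mathcal J$ be the set of pairs $i=(a,b)$ for which $\Xi_i$ is nonempty. For probability measures $\nu_i$ on $\Xi_i$, $i\in\mathcal J$, write $f_i=\int f_\theta\,d\nu_i(\theta)$ and
$$\Psi(\nu)=\sum_{i\ne i'}w_{ii'}\int\sqrt{f_if_{i'}}.$$
Here, for $i=(a,b)$ and $i'=(a',b')$, we set $w_{ii'}=\varepsilon^{-1/2}$ if $b'<a$ and $w_{ii'}=1$ otherwise.

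The tuples $\nu=(\nu_i)$ form a complete metric space under $\operatorname{dist}(\nu,\nu')=\sum_i\mathrm{TV}(\nu_i,\nu_i')$, and $\Psi$ is bounded and continuous on it. For any such function, the variational principle of Ekeland (1974) provides a point $\nu$ with
$$\Psi(\nu')\le\Psi(\nu)+\operatorname{dist}(\nu,\nu')\qquad\text{for all }\nu'.\tag{2.4}$$
The prior for the period is
$$\Pi_I\ \propto\ \sum_{(a,b)\in\mathcal J}n^{-6b}\,\nu_{a,b}.\tag{2.5}$$

Let $\Pi$ be the product of these priors, and let $\xi_t$ denote the rank of $B_t$ under the posterior $\Pi(\cdot\mid Y_{1:n})$ for model (1.1). The prior depends only on $n,p,q,\ell$ and the partition.

The idea is to give each dimensionality those drifting loadings that best imitate the other dimensionalities. Maximizing an affinity between convex sets of laws goes back to Le Cam (1973). A related use of projections onto convex hulls appears in Grünwald, de Heide and Koolen (2024).

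**Remark 1.** Some resolution has to be chosen. A permanent factor of strength $\zeta$ cannot be distinguished from the same factor switched off for $o(\zeta^{-2})$ consecutive times. Hence no method can report weak permanent factors and also avoid overestimation at every single time point.

## 3 Asymptotic properties of the posterior distribution

### 3.1 Class of covariance sequences

Let $W$ be an interval, $k\in[q]$, $s\in[p]$ and $0<\zeta\le\mu\le1$. We write $\theta\in\mathcal C(W,k,s,\zeta,\mu)$ if there are $\psi\in[1/n,n]$ and $P\in\mathcal P(s)$ such that, for all $t\in W$,
$$\sigma_k^2(B_t)\ge\zeta\psi,\qquad\sigma_{k-1}^2(B_t)\ge\mu\psi,\qquad\|B_t\|\le n,\tag{3.1}$$
$$\|B_t-P(t)\|^2\le c_0\zeta\psi,\qquad|\psi_t-\psi|^2\le c_0\zeta\mu\psi^2.\tag{3.2}$$
Here $c_0$ is a small constant. We comment on these conditions.

- Nothing is assumed outside $W$.
- Inside $W$, the loadings may fluctuate arbitrarily by a fixed fraction of $\sqrt{\zeta\psi}$, the amplitude of the $k$-th factor. In the presence of strong factors, $\Sigma_t$ may therefore fluctuate by much more than the eigengap $\zeta\psi$.
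- There is no lower bound on the nonzero rows of $B_t$, and the largest eigenvalue may grow polynomially.
- For $k=1$ the second condition in (3.1) is void, and one takes $\mu=1$.

For an interval $I$, put $\bar r(I)=\max_{t\in I}r_t$. The *number of detectable factors* $\underline r(I)$ is the largest $k$ such that $\theta\in\mathcal C(W,k,s,\zeta,\mu)$ for some $W\subset I$ and some $s,\zeta,\mu$ satisfying
$$|W|\,\zeta^2\ \ge\ C_0\left\{s\log\frac{ep}s+\frac{\log n}{\mu^2}\right\}.\tag{3.3}$$
If there is no such $k$, we set $\underline r(I)=0$. Below, both quantities refer to the true sequence $\theta^\star$.

### 3.2 Posterior consistency of the factor dimensionality

**Theorem 1.** *There are positive constants $c_0,C_0,n_0$, depending only on $q$ and $\ell$, such that the following hold for all $n\ge n_0$, all $p>q$ and every $\theta^\star\in\Theta$.*

*(a) With probability at least $1-n^{-6(q+1)}$, we have $\underline r(I)\le\hat r(I)\le\bar r(I)$ for all intervals $I$ simultaneously.*

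*(b) For every partition into periods,*
$$\mathbb E_{\theta^\star}\,\Pi\Big(\underline r(I_t)\le\xi_t\le\bar r(I_t)\text{ for all }t\in[n]\ \Big|\ Y_{1:n}\Big)\ge1-\frac1n.$$

In particular, the posterior recovers $\xi_t=r_t$ simultaneously over all periods in which the dimensionality is constant and detectable. The upper bounds use no smoothness, sparsity or boundedness.

For a static truth and a single period, (3.3) reads $\zeta\gtrsim\sqrt{\{s\log(ep/s)+\mu^{-2}\log n\}/n}$. When $\mu^{-2}\log n\lesssim s\log(ep/s)$, this is the static minimax rate of Cai, Ma and Wu (2015). Protection against arbitrary drift is then free. By comparison, Ohn, Lin and Kim (2023) allow a growing number of factors, but they require a lower bound on the nonzero rows, and their eigengap condition scales with a bound on the largest eigenvalue.

The next result shows that both terms in (3.3) are needed.

**Proposition 2.** *Let $k\in[q]$, $k\le s\le p$, $m\in[n]$, $0<\zeta\le\mu\le1$ and $\zeta\le1/2$, with $\mu=1$ if $k=1$. Put $\mathcal A=\Theta_k\cap\bigcup_{|W|=m}\mathcal C(W,k,s,\zeta,\mu)$. There is $a_0>0$, depending only on $q$, such that if*
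$$m\zeta^2\le a_0\left\{s\log\frac{ep}s+\frac{\log(en/m)}{\mu^2}\right\},$$
*then every estimator $\tilde r$, possibly randomized, satisfies*
$$\sup_{\theta\in\Theta_{k-1}}\mathbb P_\theta(\tilde r\ge k)+\sup_{\theta\in\mathcal A}\mathbb P_\theta(\tilde r<k)\ge\frac12.\tag{3.4}$$

A draw from a posterior is a randomized estimator, so the bound applies to every prior. It matches (3.3) up to constants whenever $m\le n^{1-\gamma}$ for a fixed $\gamma>0$.

**Remark 2 (Random loadings and heavy tails).** The inequality $\hat r(I)\le\bar r(I)$ remains valid when $(B_t,\psi_t)$ is random and $Y_t$ is $N(0,\Sigma_t)$ conditionally on the past and on $(B_t,\psi_t)$. To see this, multiply the summands in (2.3) by $1(r_t<k)$ and use the Azuma–Hoeffding inequality in Appendix A.1. This covers conditionally Gaussian factor GARCH and stochastic volatility models, as well as multivariate Student observations.

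**Remark 3 (Serially correlated factors).** Suppose that the $Y_t$ are jointly Gaussian with margins (1.1), and that their joint covariance matrix is at most $\kappa\operatorname{diag}(\Sigma_1,\dots,\Sigma_n)$ for a known $\kappa$. Theorem 1 of Chen, Dafnis and Paouris (2015) gives $\mathbb E\prod_tf_t(Y_t)\le\prod_t\{\mathbb Ef_t(Y_t)^\kappa\}^{1/\kappa}$ for nonnegative $f_t$. Hence Hoeffding's inequality holds with its exponent divided by $\kappa$.

Omit Step 1, and replace $\hat UQ$ by an arbitrary polynomial in $x_t$ of degree at most $\ell$ with $s$ nonzero rows and coefficients in $\mathcal G$. There are at most $(p\vee n)^{Cs}$ such candidates, so we use the threshold $\sqrt{C'\kappa|W|s\log(p\vee n)}$. The proof in Appendix A.1, with $P$ itself rounded to the grid, then gives Theorem 1(a) with (3.3) replaced by $|W|\zeta^2\mu^2\ge C_0\kappa s\log(p\vee n)$.

### 3.3 Detection rate for smoothly varying loadings

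Fix $L>0$ and $0<\alpha\le\ell+1$. Let $\mathcal H_\alpha(t_0,k,s,\zeta,\mu)$ be the set of sequences with the following three properties:

- $\psi_t=\psi\in[1/n,n]$ for all $t$;
- for some $P\in\mathcal P(s)$, we have $\|B_t-P(t)\|\le L\sqrt\psi\,(|t-t_0|/n)^\alpha$ for all $t$;
- (3.1) holds whenever $|t-t_0|\le n\zeta^{1/(2\alpha)}$.

The second property is Hölder smoothness at the single point $t_0$. The radius in the third is the time scale on which the Hölder remainder reaches the amplitude of the $k$-th factor. Define
$$d=s\log\frac{ep}s+\frac{\log n}{\mu^2},\qquad\zeta_n=\Big(\frac dn\Big)^{2\alpha/(4\alpha+1)}.$$

**Theorem 3.** *Suppose that $d\le n^{1-\gamma}$ for some $\gamma>0$ and that every period has length at least $n/\log n$. There are positive constants $C_1,a_1,n_1$, depending only on $q,\ell,\alpha,L,\gamma$, such that the following hold for $n\ge n_1$.*

*(a) If $\zeta\ge C_1\zeta_n$, then every $\theta^\star\in\mathcal H_\alpha(t_0,k,s,\zeta,\mu)$ has $\underline r(I_{t_0})\ge k$. Hence, on the event in Theorem 1(b), $\xi_{t_0}=k$ for all such $t_0$ with $\bar r(I_{t_0})=k$.*

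*(b) Let $k\le s$, with $\mu=1$ if $k=1$. If $\zeta\le a_1\zeta_n$, then (3.4) holds with $\mathcal A=\Theta_k\cap\bigcup_{t_0}\mathcal H_\alpha(t_0,k,s,\zeta,\mu)$.*

The prior does not involve $\alpha$ or $L$, so it attains the optimal rate adaptively. If $k\ge2$ and only the eigengap is bounded below, so that $\mu=\zeta$, the boundary becomes
$$\Big(\frac{s\log(ep/s)}n\Big)^{\frac{2\alpha}{4\alpha+1}}\ \vee\ \Big(\frac{\log n}n\Big)^{\frac{2\alpha}{8\alpha+1}}.$$

When $d$ is polylogarithmic in $n$, the rate $\zeta_n$ is polynomially smaller than $n^{-\alpha/(2\alpha+1)}$, the usual rate for estimating a Hölder variance function at a point. The static argument of Ohn, Lin and Kim (2023) excludes underestimation through concentration of the covariance matrix. That route cannot reach the boundary here.

### 3.4 Distance from drifting models of smaller dimensionality

The role of the second weakest factor is explained by a dimension-free estimate. Let $\mathcal M_{k-1}$ be the set of all mixtures of the laws $N(0,BB^\top+\psi I)$ with $\operatorname{rank}(B)\le k-1$ and $\psi>0$.

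**Proposition 4.** *Let $A\in\mathbb R^{p\times q}$ have rank $k\ge1$, and put $\zeta=\sigma_k^2(A)\wedge1$ and $\mu=\sigma_{k-1}^2(A)\wedge1$. For a constant $c>0$ depending only on $q$,*
$$c\,\zeta\mu\ \le\ \inf_{M\in\mathcal M_{k-1}}\mathrm{TV}\big(N(0,AA^\top+I),M\big)\ \le\ 2\zeta\mu.$$

Some assumption on the law of the factors is unavoidable. With independent random signs, (1.2) is itself a static two-factor model with the uncorrelated, but not jointly Gaussian, factors $(Z_t,\pm Z_t)$.

## 4 Concluding remarks

We have shown that a time-varying factor dimensionality can be learned by a posterior distribution at the optimal detection rate. The guarantee against overestimation holds for every sequence of loadings. Its price is the single term $\mu^{-2}\log n$, which is negligible in high dimensions unless at least two factors are weak.

Several questions remain. We have not determined the dependence of the boundary on a growing number of factors. Our constants are far from practical, and Step 1 is a combinatorial search unless $s=p$, where it reduces to principal component analysis. It would be valuable to find a prior with the guarantees of Theorem 1 that also admits a convenient sampler.

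## Appendix A Proofs

We use three lemmas, which are proved in Appendix B. The first contains the main idea.

**Lemma 5.** *Let $g=g_{k,A,\mu}$ and $Y\sim N(0,BB^\top+\psi I)$. There are $c_1,c_2>0$, depending only on $q$, such that:*

1. *$|g|\le1$.*
2. *If $\operatorname{rank}(B)\le k-1$, then $\mathbb Eg(Y)\le0$, whatever the value of $\psi>0$.*
3. *Suppose that $0<\zeta\le\mu$, $\sigma_k^2(A)\ge\zeta$ and $\sigma_{k-1}^2(A)\ge\mu$. If $\|B-A\|^2\le c_1\zeta$ and $|\psi-1|^2\le c_1\zeta\mu$, then $\mathbb Eg(Y)\ge c_2\zeta\mu$.*

We also need an elementary fact about polynomials. There is $C_\ell$ such that, for $|W|\ge2\ell+2$ and $f(t)=\sum_{j=0}^\ell f_jx_t^j$,
$$\max_jf_j^2\ \vee\ \max_{t\in W}f(t)^2\ \le\ \frac{C_\ell}{|W^-|}\sum_{t\in W^-}f(t)^2.\tag{A.1}$$
Indeed, the normalized Gram matrix of $1,x_t,\dots,x_t^\ell$ on $W^-$ is positive definite for each such $|W|$, and it has a positive definite limit as $|W|\to\infty$.

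**Lemma 6.** *Let $c_0\le1/4$. Suppose that (3.2) and (3.3) hold, with $C_0$ sufficiently large in terms of $q,\ell,c_0$. Then, with probability at least $1-n^{-K}$, the matrix $\hat U$ computed for $(W,s)$ satisfies*
$$\max_{t\in W}\|(I-\hat U\hat U^\top)P(t)\|^2\le22\,C_\ell\,c_0\,\zeta\psi.$$

**Lemma 7.** *Let $N_\rho$ be the centered bivariate normal law with unit variances and correlation $\rho$, and let $M_\rho=(N_\rho+N_{-\rho})/2$. Then $\chi^2(M_\rho,N_0)=\rho^4/(1-\rho^4)$. If $\rho^2\le1/4$, then also $\chi^2(N_0,M_\rho)\le600\rho^4$.*

### A.1 Proof of Theorem 1(a)

*No overestimation.* Fix $W$, $s$, a candidate and $k>\bar r(W)$. Conditionally on $Y_{W^-}$, the summands in (2.3) are independent. By Lemma 5 they lie in $[-1,1]$ and have nonpositive means. By Hoeffding's inequality, (2.3) has probability at most $n^{-K}$.

For large $n$ there are at most $n^{7(D^2+2)}$ candidates and at most $n^4$ triples $(W,s,k)$. Therefore the probability that $\hat r(I)>\bar r(I)$ for some $I$ is at most $n^{-6q-7}$.

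*No underestimation.* Fix $(W,k)$ such that $\theta^\star\in\mathcal C(W,k,s,\zeta,\mu)$ for some $s,\zeta,\mu$ satisfying (3.3). For large $C_0$, that inequality gives $s\le n$, $|W|\ge2\ell+2$ and $\zeta\mu\ge n^{-1/2}$. We work on the event of Lemma 6, which depends only on $Y_{W^-}$.

Since $\|P(t)\|\le2n$ on $W$, (A.1) shows that the coefficients of $\hat U^\top P(t)$, as a polynomial in $x_t$, are $O(n)$. Round them to $\mathcal G$ to obtain $Q$. Choose grid points $\tilde\psi\in(\psi-n^{-3},\psi]$ and $\tilde\mu\in[\mu/8,\mu/4]$. For $t\in W$,
$$\|B_t-\hat UQ(x_t)\|\le\big(1+\sqrt{22C_\ell}\big)\sqrt{c_0\zeta\psi}+O(n^{-3}),\qquad|\psi_t/\tilde\psi-1|\le2\sqrt{c_0\zeta\mu}+2n^{-2}.$$
The rounding errors are negligible because $\zeta\psi\ge n^{-3/2}$. Thus, for small $c_0$ and large $n$,
$$\|\tilde\psi^{-1/2}B_t-A_t\|^2\le(c_1\wedge1)\,\zeta/8,\qquad|\psi_t/\tilde\psi-1|^2\le c_1\tilde\mu\,\zeta/8.$$
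Weyl's inequality and (3.1) then give $\sigma_k^2(A_t)\ge\zeta/4$ and $\sigma_{k-1}^2(A_t)\ge\mu/4$.

Apply Lemma 5(3) with $\zeta/8$ and $\tilde\mu$. The sum in (2.3) has conditional mean at least $c_2|W|\zeta\mu/128$. Since $|W|\zeta^2\mu^2\ge C_0\log n$, this exceeds twice the threshold when $C_0$ is large. By Hoeffding's inequality and Lemma 6, $k$ fails to be certified on $W$ with probability at most $2n^{-K}$.

There are at most $n^3$ pairs $(W,k)$. The total failure probability is therefore at most $n^{-6q-7}+2n^{3-K}\le n^{-6(q+1)}$. ∎

### A.2 Proof of Theorem 1(b)

Fix a period $I$ and put $J=|\mathcal J|\le(q+1)^2$. Let $i=(a,b)$ and $i'=(a',b')$ with $b'<a$. The event $\{\hat r(I)<a\}$ has probability at most $2\varepsilon$ under $f_i$. By part (a), its complement has probability at most $\varepsilon$ under $f_{i'}$. The Cauchy–Schwarz inequality on these two events gives $\int\sqrt{f_if_{i'}}\le3\sqrt\varepsilon$. Hence $\Psi(\nu)\le3J^2$.

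Now take any $i\ne i'$ and $\theta\in\Xi_i$. Let $\nu'$ be obtained from $\nu$ by replacing $\nu_i$ with $(1-x)\nu_i+x\delta_\theta$, where $0<x<1$. This replaces $f_i$ by $(1-x)(f_i+yf_\theta)$, where $y=x/(1-x)$. All terms of $\Psi$ are nonnegative and nondecreasing in $f_i$, so (2.4) yields
$$\sqrt{1-x}\left\{\Psi(\nu)+w_{ii'}\int\big(\sqrt{f_i+yf_\theta}-\sqrt{f_i}\big)\sqrt{f_{i'}}\right\}\le\Psi(\nu')\le\Psi(\nu)+x.$$
Rearrange, divide by $y$ and let $x\downarrow0$. Since $0<f_i<\infty$ almost everywhere, Fatou's lemma gives
$$\mathbb E_\theta\sqrt{f_{i'}/f_i}\ \le\ \frac{\Psi(\nu)+2}{w_{ii'}}\ \le\ \frac{5J^2}{w_{ii'}}.\tag{A.2}$$

For the true sequence, put $a=\underline r(I)$, $b=\bar r(I)$ and $i=(a,b)$. The restriction of $\theta^\star$ to $I$ is a limit of sequences having rank exactly $b$ at all times. Part (a) gives $\mathbb P_{\theta^\star}(\hat r(I)<a)\le\varepsilon$. By Scheffé's lemma, the approximating sequences eventually lie in $\Xi_i$. Hence $i\in\mathcal J$, and Fatou's lemma extends (A.2) to $\theta^\star$.

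By (2.5), the posterior weight of component $i'=(a',b')$ is at most
$$1\wedge\big(n^{-6(b'-b)}f_{i'}/f_i\big)\ \le\ n^{-3(b'-b)}\sqrt{f_{i'}/f_i}.$$
If $b'>b$, its expectation is at most $5J^2n^{-3}$. If $b'<a$, its expectation is at most $5J^2n^{3q}\sqrt\varepsilon=5J^2n^{-3}$.

Under component $i'$ we have $\xi_t=b'$ for all $t\in I$. The posterior factorizes over periods. Summing over components and over at most $n$ periods bounds the expected posterior probability of failure by $5J^3n^{-2}$, which is at most $1/n$ for large $n$. ∎

### A.3 Proof of Proposition 2

We construct a mixture $\mathbb P_0$ over $\Theta_{k-1}$ and a mixture $\mathbb P_1$ over $\mathcal A$ with $\chi^2(\mathbb P_1,\mathbb P_0)\le1$. Then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$, which implies (3.4). Throughout, $\psi_t=1$ and unspecified columns of $B_t$ are zero. At least one of the following two cases holds.

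*Case 1: $m\zeta^2\le2a_0s\log(ep/s)$.* This is essentially the static bound of Cai, Ma and Wu (2015), and we include a short proof.

Under $\mathbb P_0$, the columns of $B_t$ are $\sqrt\mu e_1,\dots,\sqrt\mu e_{k-1}$ at all times. Put
$$s'=s-k+1,\qquad N=\lfloor(p-k+1)/s'\rfloor,\qquad b=\log(eN).$$
Then $s\log(ep/s)\le2qs'b$. Choose $s'$ disjoint blocks of size $N$ in $\{k,\dots,p\}$. Let $v$ have one entry $\pm1/\sqrt{s'}$ in each block, with independent uniform positions and signs. Under $\mathbb P_1$, add the column $\sqrt\zeta v$ on a fixed window of length $m$.

For an independent copy $v'$ of $v$, Gaussian integration gives
$$1+\chi^2(\mathbb P_1,\mathbb P_0)=\mathbb E\big(1-\zeta^2\langle v,v'\rangle^2\big)^{-m/2}\le\mathbb E\exp\big(m\zeta^2\langle v,v'\rangle^2\big).$$
The variable $s'\langle v,v'\rangle$ is a sum of $s'$ independent terms, each with moment generating function
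$$1+(\cosh x-1)/N\le e^{2x^2/b}.$$
For $|x|\ge b/2$, this inequality holds because the left side is at most $e^{|x|}$. For $|x|\le b/2$, it holds because $(\cosh x-1)/N\le\frac12x^2e^{1-b/2}\le x^2/b$.

Using $e^{z^2}=\mathbb Ee^{\sqrt2zZ}$ for a standard normal $Z$, we obtain, for small $a_0$,
$$1+\chi^2(\mathbb P_1,\mathbb P_0)\le\Big(1-\frac{8m\zeta^2}{s'b}\Big)^{-1/2}\le(1-32qa_0)^{-1/2}\le2.$$

*Case 2: $m\zeta^2\mu^2\le2a_0\log(en/m)$.* Let $B^\circ$ have the columns $\sqrt\mu e_1,\dots,\sqrt\mu e_{k-1},\sqrt\zeta e_k$. If $k\ge2$, let $B_t$ have under $\mathbb P_0$ the $k-1$ columns
$$\sqrt\mu e_1,\ \dots,\ \sqrt\mu e_{k-2},\ \ \sqrt\mu e_{k-1}\pm\sqrt\zeta e_k,$$
with independent uniform signs over time. If $k=1$, let $B_t=0$.

Choose $N=\lfloor n/m\rfloor$ disjoint windows of length $m$. Under $\mathbb P_1$, select one of them uniformly and set $B_t=B^\circ$ on it, leaving the other times as under $\mathbb P_0$.

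For one observation, the $\chi^2$-divergence of the law under $B^\circ$ from the null law is at most $600\zeta^2\mu^2$. For $k\ge2$, this follows from Lemma 7 after standardizing coordinates $k-1$ and $k$, with $\rho^2=\zeta\mu/\{(1+\zeta)(1+\mu)\}\le1/4$. For $k=1$, the divergence equals $(1-\zeta^2)^{-1/2}-1\le\zeta^2$.

The likelihood ratios of the $N$ windows are independent under $\mathbb P_0$, and $\log(en/m)\le2\log(eN)$. Hence, for small $a_0$,
$$\chi^2(\mathbb P_1,\mathbb P_0)\le\frac{e^{600m\zeta^2\mu^2}-1}N\le\frac{(eN)^{2400a_0}-1}N\le2400\,e\,a_0\le1.\qquad∎$$

### A.4 Proof of Theorem 3

Put $h=n\zeta_n^{1/(2\alpha)}$. Then $h\zeta_n^2=d$ and $1\le h\le n^{1-\gamma/(4\alpha+1)}$.

(a) For large $n$, the period $I_{t_0}$ contains an interval $W\ni t_0$ of length $\lceil h\rceil$. Every $t\in W$ satisfies $|t-t_0|\le h$. Thus, if $C_1\ge1\vee(L^2/c_0)$, condition (3.1) holds on $W$ and
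$$\|B_t-P(t)\|^2\le L^2\zeta_n\psi\le c_0\zeta\psi.$$
Moreover $|W|\zeta^2\ge C_1^2d$, which gives (3.3) if $C_1^2\ge C_0$.

(b) Take $m=2\lceil h\rceil+1\le5h$. Then $m\zeta^2\le5a_1^2d$, and $\log(en/m)$ is at least a constant multiple of $\log n$. So the constructions of Appendix A.3 apply when $a_1$ is small.

In both constructions, the alternative loadings are constant on a window of length $m$ and differ from that constant by at most $\sqrt{2\zeta}$ elsewhere. Let $t_0$ be the center of the window. Outside the window,
$$L(|t-t_0|/n)^\alpha\ge L\sqrt{\zeta_n}\ge\sqrt{2\zeta}$$
if $2a_1\le L^2$. Also $n\zeta^{1/(2\alpha)}\le h$. Hence every alternative lies in $\mathcal H_\alpha(t_0,k,s,\zeta,\mu)$. ∎

### A.5 Proof of Proposition 4

By Lemma 5, the function $g_{k,A,\mu}$ has nonpositive mean under every $M\in\mathcal M_{k-1}$ and mean at least $c_2\zeta\mu$ under $N(0,AA^\top+I)$. This gives the lower bound with $c=c_2/2$.

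For the upper bound, take the nonzero columns of $A$ to be $\sqrt{\lambda_j}v_j$, $j\le k$. If $k\ge2$, replace the last two by the single column $\sqrt{\lambda_{k-1}}v_{k-1}\pm\sqrt{\lambda_k}v_k$ with a uniform sign. Apply Lemma 7 with
$$\rho^2=\frac{\lambda_{k-1}\lambda_k}{(1+\lambda_{k-1})(1+\lambda_k)}\le\zeta\mu.$$
The total variation distance is at most $1\wedge\{\rho^2/(2\sqrt{1-\rho^4})\}\le2\rho^2$. If $k=1$, compare with $N(0,I)$ and use Pinsker's inequality. ∎

## Appendix B Proofs of the lemmas in Appendix A

### B.1 Proof of Lemma 5

The claims are trivial or void when $g$ was set to zero, so assume that (2.2) applies. Let $\Sigma=BB^\top+\psi I$ and $H=(h_1,\dots,h_{k+1})$. Put
$$\Delta=H^\top(\Sigma-AA^\top-I)H,\qquad\tau=1+1/\beta_k,\qquad F_1=\mathbb Eg_1(Y),\qquad F_2=\mathbb Eg_2(Y).$$

*Part 1.* Since $1\le(1+\lambda_j)/\beta_j\le2/\mu$, we have $2\le\omega_{ij}\le8/\mu$. Thus $|g_2|\le512(k+1)^2/\mu^2$. Also $|g_1|\le2\tau\le4/\mu$. These bounds give $|g|\le1$.

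*Bounds on the two means.* The variance of $u_{ij}^\top Y$ is $\omega_{ij}+z_{ij}$, where $z_{ij}=\Delta_{ii}+\Delta_{jj}+2\Delta_{ij}$. For $z>-1$ we have $\frac17(z^2\wedge1)\le(1-e^{-z/2})^2\le z^2$. Hence (2.1) gives
$$\frac17\sum_{i\le j}(z_{ij}^2\wedge\omega_{ij}^2)\ \le\ F_2\ \le\ \sum_{i\le j}z_{ij}^2\ \le\ 16(k+1)^2\|\Delta\|^2.\tag{B.1}$$
Write $f=\sqrt{7F_2}$. Every entry of $\Delta$ is at most $\max_{i\le j}|z_{ij}|$ in absolute value. Moreover, $z_{jj}=4\Delta_{jj}$, and $\omega_{jj}\ge\tau$ for $j\in\{k,k+1\}$. So (B.1) implies
$$\|\Delta\|\wedge1\le(k+1)f,\qquad|\Delta_{jj}|\wedge\tau\le f\quad\text{for }j\in\{k,k+1\}.\tag{B.2}$$
With $\gamma_j=v_j^\top\Sigma v_j$, we also have
$$F_1=\tau\left\{\exp\Big(-\frac{\gamma_{k+1}}{2(1+\beta_k)}\Big)-\exp\Big(-\frac{\gamma_k}{2(1+\beta_k)}\Big)\right\}\le\frac{(\gamma_k-\gamma_{k+1})\vee0}{2\beta_k}\wedge\tau.\tag{B.3}$$

*Part 2.* We must show that $F_1\le140(k+1)^2F_2$, that is, $F_1\le20(k+1)^2f^2$. If $k=1$, then $B=0$ and $F_1=0$. So let $k\ge2$.

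Suppose first that $\|\Delta\|\le1/4$. The matrix
$$\Gamma=H^\top BB^\top H=\operatorname{diag}(1,\dots,1,\lambda_k/\beta_k,0)+\Delta-(\psi-1)\operatorname{diag}(\beta_1^{-1},\dots,\beta_{k+1}^{-1})$$
is positive semidefinite and has rank at most $k-1$. Its last diagonal entry is nonnegative and $\beta_{k+1}=\mu$, so $(\psi-1)/\mu\le\|\Delta\|$. Since all $\beta_j\ge\mu$, its leading $(k-1)\times(k-1)$ block $\Gamma_0$ satisfies
$$\Gamma_0\succeq(1-2\|\Delta\|)I\succeq I/2.$$
The leading $k\times k$ block of $\Gamma$ is singular, so the Schur complement of $\Gamma_0$ in it vanishes. With $x=(\Delta_{1k},\dots,\Delta_{k-1,k})^\top$, this gives
$$\Gamma_{kk}=x^\top\Gamma_0^{-1}x\le2\|\Delta\|^2.$$
Now $\gamma_k-\gamma_{k+1}\le\|B^\top v_k\|^2=\beta_k\Gamma_{kk}$. By (B.3) and (B.2), $F_1\le\|\Delta\|^2\le(k+1)^2f^2$.

Suppose next that $\|\Delta\|>1/4$. Then $4(k+1)f\ge1$ by (B.2). Also
$$\gamma_k-\gamma_{k+1}=\lambda_k+\beta_k\Delta_{kk}-\mu\Delta_{k+1,k+1}\le\beta_k\big(1+|\Delta_{kk}|+|\Delta_{k+1,k+1}|\big).$$
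By (B.3) and (B.2),
$$F_1\le1+2f\le\{16(k+1)^2+8(k+1)\}f^2\le20(k+1)^2f^2.$$

*Part 3.* Take $c_1=10^{-6}(q+1)^{-4}$ and put $\delta=\sqrt{c_1\zeta/\mu}\le1$. We have $\|H^\top A\|\le1$, $\|H^\top(B-A)\|\le\delta$ and $|\psi-1|\,\|H\|^2\le\delta$. Hence $\|\Delta\|\le2\delta+\delta^2+\delta\le4\delta$, and (B.1) gives
$$140(k+1)^2F_2\le35840(k+1)^4\delta^2\le0.04\,\zeta/\mu.$$

Since $\|B-A\|^2\le\lambda_k/16$, we have $\gamma_{k+1}\le\psi+\lambda_k/16$ and $\gamma_k\ge\psi+9\lambda_k/16$. Moreover $\psi+\lambda_k\le2(1+\beta_k)$. The formula for $F_1$ in (B.3) and the mean value theorem yield
$$F_1\ge\frac{\lambda_k}{4e\beta_k}\ge0.09\,\zeta/\mu.$$
By (2.2), the claim holds with $c_2=0.05\cdot10^{-5}(q+1)^{-4}$. ∎

### B.2 Proof of Lemma 6

Write $\operatorname{avg}$ for the average over $t\in W^-$. Put $\bar\Sigma=\operatorname{avg}\Sigma_t$, $\bar\psi=\operatorname{avg}\psi_t$ and $\eta=c_0\zeta\le1/4$. By (3.2), $\psi/2\le\psi_t\le2\psi$ on $W$. For every unit vector $u$, (A.1) and (3.2) give
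$$\max_{t\in W}\|P(t)^\top u\|^2\le2C_\ell\big(\operatorname{avg}\|B_t^\top u\|^2+\eta\psi\big).\tag{B.4}$$
Using (3.2) once more, we obtain $\Sigma_t\preceq C\bar\Sigma$ for all $t\in W$, where $C$ depends only on $\ell$.

Fix a set of $2s\wedge p$ coordinates, and whiten the corresponding subvectors of the $Y_t$ by the corresponding block of $\bar\Sigma$. The whitened vectors are independent and Gaussian. Their covariance matrices are at most $CI$ and average to $I$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere, of size at most $9^{2s}$, and take a union bound over at most $(ep/s)^{2s}$ coordinate sets. It follows that
$$(1-\eta)\,u^\top\bar\Sigma u\le u^\top Su\le(1+\eta)\,u^\top\bar\Sigma u\tag{B.5}$$
for all $u$ with at most $2s$ nonzero entries, except with probability $2(9ep/s)^{2s}\exp(-c|W|\eta^2)$. By (3.3), this probability is at most $n^{-K}$ when $C_0$ is large.

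Assume (B.5). Let $T_0$ be a set of size $s$ containing the nonzero rows of $P$. Let $V_0\subset\mathbb R^{T_0}$ be spanned by the columns of the coefficient matrices of $P$, so that $\dim V_0\le D$. Since $P(t)^\top u=0$ for $u\perp V_0$,
$$R(\hat T,\hat V)\le R(T_0,V_0)\le(1+\eta)(\bar\psi+\eta\psi).$$
Therefore every unit vector $u\in\mathbb R^{\hat T\cup T_0}\cap\hat V^\perp$ satisfies
$$\bar\psi+\operatorname{avg}\|B_t^\top u\|^2\le\frac{1+\eta}{1-\eta}(\bar\psi+\eta\psi)\le\bar\psi+10\eta\psi.$$
By (B.4), $\|P(t)^\top u\|^2\le22C_\ell\eta\psi$ for all such $u$ and all $t\in W$. The columns of $(I-\hat U\hat U^\top)P(t)$ lie in $\mathbb R^{\hat T\cup T_0}\cap\hat V^\perp$, so the lemma follows. ∎

### B.3 Proof of Lemma 7

Let $\phi_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the density $\Lambda=dM_\rho/dN_0$ is
$$\Lambda(x,y)=\sum_{j\ge0}\rho^{2j}\phi_{2j}(x)\phi_{2j}(y)=\frac1{\sqrt{1-\rho^2}}\exp\Big\{-\frac{\rho^2(x^2+y^2)}{2(1-\rho^2)}\Big\}\cosh\frac{\rho xy}{1-\rho^2}.$$
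All norms and expectations below are taken under $N_0$. Orthonormality gives $\chi^2(M_\rho,N_0)=\sum_{j\ge1}\rho^{4j}$, which is the first claim.

If $\rho^2\le1/4$, then $\Lambda\ge e^{-(x^2+y^2)/6}$, so $\|1/\Lambda\|_2\le\sqrt3$. Note that
$$\chi^2(N_0,M_\rho)=\mathbb E\{(\Lambda-1)^2/\Lambda\}=\mathbb E(1/\Lambda)-1.$$
If $\rho^2>1/18$, this is at most $\sqrt3\le600\rho^4$. If $\rho^2\le1/18$, the hypercontractive bound $\|\phi_j\|_4\le3^{j/2}$ gives
$$\|\Lambda-1\|_4\le\sum_{j\ge1}(9\rho^2)^j\le18\rho^2.$$
The Cauchy–Schwarz inequality then yields $\chi^2(N_0,M_\rho)\le324\sqrt3\,\rho^4\le600\rho^4$. ∎
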